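# On the Covering Goodness of Polar Lattices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Lyu, Ling and Bai showed that polar lattices designed for lossy compression are quantization-good. We prove that the same lattices have the stronger property of being covering-good. In dimension $N$, for every threshold exponent $0<\beta<1/2$, their bound on the normalized second moment holds for the normalized squared covering radius, up to a factor $1+O(N^{-\beta}\log^7N)$. With redesigned information sets, the gap to $\frac1{2\pi e}$ is $O(N^{-1/\mu+\varepsilon})$, where $\mu\ge4.41$ is any channel-independent bound on the scaling exponent, such as $4.714$. With a large kernel and explicit extra generators, it is $O(N^{-1/2+\varepsilon})$. For fixed $\varepsilon>0$, the last two families are constructed in deterministic polynomial time. In all cases, a randomized quantizer attains our radius bound on every input with an expected quasi-linear number of real operations.

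## I. Introduction

A lattice quantizer can be judged by its average error or by its largest error. For a lattice $\Lambda\subset\mathbb R^N$ of volume $V(\Lambda)$, the first is measured by the normalized second moment (NSM) $G(\Lambda)$. The second is measured by
$$\Gamma(\Lambda)=\frac{r_{\rm cov}(\Lambda)^2}{N\,V(\Lambda)^{2/N}},\qquad r_{\rm cov}(\Lambda)=\max_{y\in\mathbb R^N}\min_{x\in\Lambda}\|y-x\|.$$
Always $\frac1{2\pi e}\le G\le\Gamma$. A sequence of lattices is *quantization-good* if $G\to\frac1{2\pi e}$. It is *covering-good*, or Rogers-good, if $\Gamma\to\frac1{2\pi e}$.

Covering-good lattices exist by the work of Rogers [2], with gap $O(\log N/N)$, and can be drawn from Construction A ensembles [3]. Recent existence results on covering and on the NSM include [4], [5]. These arguments supply neither an efficient deterministic construction nor an efficient quantizer. Dadush [6] constructs thin lattice coverings deterministically in exponential time. In Hamming space, Potukuchi and Zhang [7] construct linear covering codes with gap $\tilde O(1/\log N)$.

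Polar lattices [8] are a structured alternative. The main theorem of Liu, Lyu, Ling and Bai [1, Thm. 4] concerns the polar lattice $\Lambda_Q$ defined by the Bhattacharyya threshold $1-2^{-N^\beta}$. It bounds $\log(2\pi e\,G(\Lambda_Q))$ by $2\epsilon_c$ plus negligible terms, where $\epsilon_c$ is the rate overhead of the component codes. It states the rate $O(N^{-1/\mu}\log N)$, where $\mu$ is the scaling exponent, subject to a trade-off with $\beta$ [1, Rem. 6]. The sequel [9] combines quantization goodness with goodness for Gaussian channels and sets covering aside. We know of no earlier proof that polar lattices are covering-good.

We prove three bounds. Here $\varepsilon>0$ is fixed and admissibility is specified in Definition 1.

| Lattices | Upper bound on $\log(2\pi e\,\Gamma)$ |
|---|---|
| $\Lambda_Q$ of [1], unchanged, $0<\beta<\frac12$ | $2\epsilon_c+O(N^{-\beta}\log^7N)$, which vanishes polynomially |
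| Arıkan's kernel, new information sets, admissible $\mu\ge4.41$ | $O(N^{-1/\mu+\varepsilon})$ |
| Large kernel depending on $\varepsilon$, with extra generators | $O(N^{-1/2+\varepsilon})$ |

The first line turns the average-case bound of [1] into a worst-case bound. The second reaches the exponent stated there, up to $\varepsilon$. The third exceeds it, because $\mu\ge3.579$ for Arıkan's kernel [10]. We do not reach Rogers' rate.

The difficulty is that successive cancellation (SC) quantization [11] is analyzed for uniformly random frozen bits, whereas a worst-case input fixes these bits adversarially. Adding a random lattice vector to the input makes them only partly independent. However, each SC likelihood ratio can be computed in one pass with little memory. Such a computation cannot distinguish limited independence plus a little noise from full independence. This principle is due to Haramaty, Lee and Viola [12] and Forbes and Kelley [13]. We apply it at every scale of a pruned polarization tree (cf. [14]). For $\Lambda_Q$, the noise costs a little distortion. For the other two families, we replace it by finishing a few randomly chosen blocks early, which costs only a little rate.

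Sect. II collects preliminaries and Sect. III describes the quantizer. Sect. IV states the covering theorems, Sect. V gives their algorithmic form, and Sect. VI concludes. The longer proofs are in the Appendix.

*Notation:* $[b]=\{1,\dots,b\}$, $\log$ is binary, and $h_2$ is the binary entropy function. Throughout, $N$ is sufficiently large. Implied constants may depend on the fixed parameters, including the kernel, but never on the input.

## II. Preliminaries of Polar Lattices

### A. Polar Codes

A *kernel* is a $b\times b$ integer matrix $K$ of determinant $\pm1$, with rows $K_1,\dots,K_b$. Every invertible binary matrix lifts to a kernel, being a product of elementary matrices. Let $\mathcal C_i$ be the binary span of $K_i,\dots,K_b$, and let $\mathcal C_{b+1}=\{0\}$.

For words $v\in[b]^k$, put $g_\varnothing=1$ and $g_{vi}=K_i\otimes g_v$. The $g_v$ with $|v|=k$ form a basis of $\mathbb Z^{b^k}$, and $g_{v\tau}=g_\tau\otimes g_v$. We write $\bar v$ for $v$ without its last letter.

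A binary-input memoryless symmetric channel (BMSC) $W$ has capacity $C(W)$ and Bhattacharyya parameter $Z(W)$. The kernel splits it into the usual channels $W^1,\dots,W^b$, and iterating gives $W^v$. These transforms preserve degradation, and
$$\sum_iC(W^i)=bC(W),\qquad Z^2\le1-C\le Z.\tag1$$
Let $L$ be the log-likelihood ratio (LLR) of $W$ under input $0$. Then $Z=\mathsf E\operatorname{sech}(L/2)$, so $\mathsf E|\tanh(L/2)|\le\sqrt{1-Z^2}$. The LLR of $W^i$ is obtained by applying
$$\phi_i(x)=\ln\frac{\sum_{c\in\mathcal C_{i+1}}\exp(-c\cdot x)}{\sum_{c\in\mathcal C_i\setminus\mathcal C_{i+1}}\exp(-c\cdot x)}\tag2$$
to $b$ independent copies of $L$. Arguments may equal $+\infty$, with $0\cdot\infty=0$.

For Arıkan's kernel $\left[\begin{smallmatrix}1&0\\1&1\end{smallmatrix}\right]$ [15], the letters are written $-,+$. By [16, eqs. (5), (6)],
$$Z(W^+)=Z^2,\qquad Z\sqrt{2-Z^2}\le Z(W^-)\le2Z-Z^2.\tag3$$

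**Definition 1.** A number $\mu\ge2$ is *admissible* if, for Arıkan's kernel,
$$\sum_{|v|=j}Z(W^v)\big(1-Z(W^v)\big)=O\big(2^{j(1-1/\mu)}\big)$$
uniformly over BMSCs. A kernel is *$(\mu,A)$-polarizing* if, uniformly over BMSCs and with $t=b^j$,
$$\#\{v\in[b]^j:\ t^{-A}<Z(W^v)<1-t^{-A}\}=O(t^{1-1/\mu}).$$

The value $4.714$ is admissible by [16, Lem. 6 and Sect. III-C]. The value $4.63$ quoted in [1] comes from the numerical computation in [17].

**Proposition 1.**

(a) If $\mu$ is admissible, Arıkan's kernel is $(\mu',A)$-polarizing for all $\mu'>\mu$ and $A>0$.

(b) For all $\mu>2$ and $A>0$, some kernel is $(\mu,A)$-polarizing.

This auxiliary result is proved in Appendix A. Part (a) is of the kind found in [16], [18]. Part (b) refines the random-kernel analysis of [19] and the union bound over channels of [20].

### B. Lattice Codes and Polar Lattices

Fix $\sigma>0$ and let $N=b^m$. As in [1], use the chain $\eta\mathbb Z/\cdots/2^r\eta\mathbb Z$ with $\eta=\Theta(N^{-1/2})$ and $2^r\eta=\Theta(N^{1/2})$. Thus $r=O(m)$. Put $\delta_\ell=2^{\ell-1}\eta$.

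The partition channel $W_\ell$ maps a bit $u$ to $\delta_\ell u+\mathcal N(0,\sigma^2)$ modulo $2\delta_\ell$. By rescaling, $W_\ell$ is degraded with respect to $W_{\ell+1}$.

Nested sets $\mathcal I_1\subseteq\dots\subseteq\mathcal I_r\subseteq[b]^m$ define a *polar lattice*. It is generated by $2^r\eta\mathbb Z^N$ and the vectors $\delta_\ell g_v$ with $v\in\mathcal I_\ell$. Its rate overhead is
$$\epsilon_c=\sum_{\ell=1}^r\big(|\mathcal I_\ell|/N-C(W_\ell)\big).$$
Up to bit reversal of the coordinates, the lattice $\Lambda_Q$ of [1] is given by Arıkan's kernel and
$$\mathcal I_\ell=\{v:\ Z(W_\ell^v)<1-2^{-N^\beta}\}.$$
As in [1, Sect. III], the Bhattacharyya parameters are evaluated on the partition channels. Our $\sigma$ is called $\tilde\sigma_\Delta$ there.

**Lemma 1** (cf. [1, Lem. 6]). A polar lattice satisfies
$$\tfrac2N\log V\ge\log(2\pi e\sigma^2)-2\epsilon_c-O(1/N).$$

*Proof.* Let $H_\ell$ be the differential entropy of $\mathcal N(0,\sigma^2)$ modulo $2^\ell\eta$. Then $1-C(W_\ell)=H_\ell-H_{\ell-1}$ and $H_0\le\log\eta$. Hence
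$$\tfrac1N\log V=\log\eta+\sum_\ell(1-|\mathcal I_\ell|/N)\ge H_r-\epsilon_c.$$
Finally, $\frac12\log(2\pi e\sigma^2)-H_r$ is at most the entropy of the Gaussian rounded to $2^r\eta\mathbb Z$, which is $O(1/N)$. ∎

### C. Limited Independence

A finite set $\mathcal M\subset\mathbb Z^t$ has *strength* $\kappa$ if any $\kappa$ or fewer coordinates of a uniformly random subset sum are independent and uniform modulo $2$. We use two standard examples.

* *Reed–Muller masks.* For Arıkan's kernel and $t=2^j$, take the $g_\tau$ with $|\tau|=j$ and at most $d$ minus signs. Modulo $2$ they span the Reed–Muller code of order $d$, whose dual has no nonzero word of weight below $2^{d+1}$. So they have strength $2^d$.

* *Polynomial masks.* Let $P$ be monic of degree $\lceil\log t\rceil+1$ and irreducible modulo $2$. Choose $\alpha_1,\dots,\alpha_t\in\mathbb Z[X]/(2^r,P)$ that are distinct modulo $2$. For $0\le i<\deg P$ and $0\le j<\kappa$, take the vector of constant coefficients of $X^i\alpha_1^j,\dots,X^i\alpha_t^j$, lifted to $\mathbb Z^t$. By interpolation, these $\kappa\deg P$ vectors have strength $\kappa$.

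The next lemma is a version of the argument of Forbes and Kelley [13]. It is proved in Appendix B.

**Lemma 2.** Let $T_1,\dots,T_t$ be $2h$-wise independent and uniform on a finite set, with $h\ge1$. Let $P_j(\cdot)$ and $Q_j$ be $S\times S$ stochastic matrices, $\alpha$ a probability row vector, $f\in[0,1]^S$ and $p\in[0,1]$. Put
$$F(T)=\alpha\prod_{j=1}^t\big((1-p)P_j(T_j)+pQ_j\big)f.$$
Then $\mathsf EF(T)$ differs from its value under fully independent uniform $T_j$ by at most $tS(1-p)^{h/2}$.

## III. A Polar Lattice Quantizer for Arbitrary Inputs

### A. Construction

Put $\theta=N^{-4}$ and $t_k=b^{m-k}$. For each $0\le k\le m$, cut the coordinates into $t_k$ consecutive *$k$-blocks* of length $b^k$.

**Definition 2.** A *design* consists of the following data.

1. *Reveal rates* $\rho_0,\dots,\rho_m\in[0,1]$ with $\rho_m=1$. Let $\operatorname{Rev}_\rho W$ be the channel that discloses its input with probability $\rho$ and otherwise acts as $W$. Define
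$$\widehat W_\ell^\varnothing=W_\ell,\qquad\widehat W_\ell^{vi}=\big(\operatorname{Rev}_{\rho_{|v|}}\widehat W_\ell^v\big)^i.$$

2. Integers $a(\bar v)\le a(v)\le r$ for $|v|\le m$, where $a(\bar\varnothing)=0$. Put
$$\mathcal F_{k,\ell}=\{v\in[b]^k:\ a(\bar v)<\ell\le a(v)\}.$$
We require $Z(\widehat W_\ell^v)\ge1-2\theta$ for all $v\in\mathcal F_{k,\ell}$.

3. For each nonempty $\mathcal F_{k,\ell}$, a *noise rate* $\nu_{k,\ell}\in[0,1]$ and a set $\mathcal M_{k,\ell}\subset\mathbb Z^{t_k}$ of strength $\kappa_{k,\ell}$, such that
$$\nu_{k,\ell}=1\quad\text{or}\quad\kappa_{k,\ell}\max(\nu_{k,\ell},\rho_k)\ge m^3.\tag4$$

Let $\Lambda_0$ be the polar lattice with basis $\delta_{a(v)+1}g_v$, $|v|=m$. The *lattice of the design*, $\Lambda$, is generated by $\Lambda_0$ and the *masks*
$$\delta_\ell\,c\otimes g_v,\qquad c\in\mathcal M_{k,\ell},\ v\in\mathcal F_{k,\ell}.\tag5$$

Write a vector on a $k$-block as $\sum_{|v|=k}\gamma_vg_v$. Its *digit* $(\ell,v)$, for $1\le\ell\le r$, is $\lfloor\gamma_v/\delta_\ell\rfloor\bmod2$. Digits are ordered first by $\ell$ and then lexicographically by $v$.

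The quantizer maintains a shifted input $\tilde y$ and a probability measure $\Pi$ on $\tilde y+\eta\mathbb Z^N$. At depth $k$, $\Pi$ is a product of measures $\pi_B$ over the $k$-blocks $B$. Sect. V explains how to sample from it.

**Initialization.** Given $y$, draw $z_0\in[-\eta/2,\eta/2)^N$ so that $y+z_0$ is distributed modulo $\eta\mathbb Z^N$ like $\mathcal N(0,\sigma^2I)$. Set $\tilde y=y+z_0$. Let $\Pi$ give each $\xi\in\tilde y+\eta\mathbb Z^N$ a mass proportional to $\exp(-\|\xi\|^2/2\sigma^2)$. Then $\|z_0\|=O(1)$ and $\mathsf E\Pi=\mathcal N(0,\sigma^2I)$.

For $k=0,\dots,m$, perform the forcing steps $(k,\ell)$ with $\mathcal F_{k,\ell}\ne\emptyset$ in increasing order of $\ell$, and then the revealing step $k$.

**Forcing step $(k,\ell)$.**

* Add each mask in (5) for this $(k,\ell)$ to $\tilde y$, independently with probability $1/2$.
* On each $k$-block, independently with probability $\nu_{k,\ell}$, add the *noise* $\pm\delta_\ell\sum_{v\in\mathcal F_{k,\ell}}\chi_vg_v$ to $\tilde y$. The sign and the bits $\chi_v$ are independent and fair.
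* For each $k$-block $B$ and $v\in\mathcal F_{k,\ell}$, let the *target* $T_{B,v}$ be digit $(\ell,v)$ of $\tilde y_B$. Factor $\pi_B$ by the chain rule into the conditional laws of its digits and the law of the vector given all digits. In the factor for digit $(\ell,v)$, replace the probability $p$ of the target value by $\min(1,2p)$. Leave the other factors unchanged.

**Revealing step $k$.** *Mark* each $k$-block independently with probability $\rho_k$. For each marked block $B$, draw a sample from $\pi_B$ and replace $\pi_B$ by the point mass at that sample.

Since $\rho_m=1$, the final $\Pi$ is a point mass at some vector $\xi$. Let $z$ be the sum of all the noise. The output is
$$x=y+z_0+z-\xi.$$

### B. Performance of the Quantizer

**Theorem 1.** For every design and every $y\in\mathbb R^N$:

(a) $x\in\Lambda$ with probability $1-O(m/N)$.

(b) The coordinates of $\xi$ are pairwise independent with law $\mathcal N(0,\sigma^2)$. In particular, $\|\xi\|^2$ has mean $N\sigma^2$ and variance $2N\sigma^4$.

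(c) The noise $z_\ell$ added in step $(0,\ell)$ satisfies $\mathsf E\langle\xi,z_\ell\rangle^2\le N\sigma^2\delta_\ell^2$.

*Proof.* See Appendix C.

## IV. The Covering-goodness of Polar Lattices

The lattice $\Lambda_Q$ already contains enough Reed–Muller masks, because its threshold is much stricter than $1-\theta$.

**Theorem 2.** For every fixed $0<\beta<1/2$,
$$r_{\rm cov}(\Lambda_Q)^2\le N\sigma^2\big(1+O(N^{-\beta}\log^7N)\big),\tag6$$
and therefore
$$\log\big(2\pi e\,\Gamma(\Lambda_Q)\big)\le2\epsilon_c+O(N^{-\beta}\log^7N).\tag7$$
Moreover, for every admissible $\mu$ and every $\varepsilon>0$, we have $\epsilon_c\le O(N^{-\vartheta+\varepsilon})$, where
$$\vartheta=\max_{2^{1-1/\mu}-1\le s\le1}\log\frac{2s^\beta}{1+s}>0.$$
In particular, $\Lambda_Q$ is covering-good.

*Proof.* See Appendix D.

**Remark 1.** For $\beta>1/\mu$, the error term in (7) is $o(N^{-1/\mu})$. Passing from the NSM to the covering radius then costs less than the rate stated in [1]. For $\beta=0.15$ and $\mu=4.714$, the whole gap is $O(N^{-0.14})$. None of the second-moment estimates of [1] is used.

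Choosing the information sets for the channels $\widehat W_\ell^v$ removes the dependence on $\beta$.

**Theorem 3.** Fix $\varepsilon>0$.

(a) For every admissible $\mu\ge4.41$, there are polar lattices $\Lambda$ with Arıkan's kernel, in dimensions $N=2^m$, such that
$$\log\big(2\pi e\,\Gamma(\Lambda)\big)=O(N^{-1/\mu+\varepsilon}).$$
For any smaller admissible $\mu$, the same holds for polar lattices enlarged by polynomial masks.

(b) There are a kernel of size $b=b(\varepsilon)$ and polar lattices enlarged by polynomial masks, in dimensions $N=b^m$, such that
$$\log\big(2\pi e\,\Gamma(\Lambda)\big)=O(N^{-1/2+\varepsilon}).$$

In both cases $r_{\rm cov}(\Lambda)\le\sigma\sqrt N+O(1)$. With the normalization $\sigma=1$, generators of $\Lambda$ can be computed deterministically in time polynomial in $N$.

*Proof.* See Appendix E.

## V. Neither the Source nor the Frozen Bits Matter

Theorem 5 of [1] bounds the mean distortion on a Gaussian source for most choices of frozen bits. With the quantizer of Sect. III in place of the rule in [1], the bound holds for every choice and every input.

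We count real arithmetic operations. Elementary functions, one-dimensional Gaussian sums, and one-dimensional continuous or discrete Gaussian samples have unit cost. The design is stored in advance.

**Theorem 4.** Let $\Lambda$ be a lattice from Theorem 2 or 3, and let $R$ be the bound on its covering radius given there. For every offset $c$ and input $y$, a randomized algorithm returns a point of $\Lambda+c$ within distance $R$ of $y$. Its expected number of operations is $N(\log N)^{O(1)}$.

*Proof.* Replace $y$ by $y-c$. Appendices C–E show that, with probability at least $1/2$, one run meets all its targets and yields a lattice point within distance $R$. Both conditions can be checked, so we repeat until they hold.

To sample from $\pi_B$, draw its digits in order. By Step 2 of Appendix C, the conditional law of a digit is obtained from those of the sub-blocks through (2), and is then modified if the digit was forced. This is the SC recursion, and costs $O(rmb^k)$ operations on a $k$-block. Given all digits, the unrevealed coordinates are independent discrete Gaussians. So all revealing steps together cost $O(rm^2N)$.

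Each forcing step needs a bounded number of fast Kronecker transforms. For polynomial masks it also needs multipoint evaluation over $\mathbb Z[X]/(2^r,P)$, which is quasi-linear [21, Ch. 10]. Reducing mask coefficients modulo $2^r$ changes no digit and changes $\tilde y$ only by an element of $\Lambda_0$. ∎

## VI. Conclusion

Polar lattices built for lossy compression are covering-good, and an SC quantizer attains our radius bound on every input. With a large kernel and explicit masks, the gap is $O(N^{-1/2+\varepsilon})$. The results are asymptotic, and we have not optimized constants or logarithmic factors. We leave open whether an efficient quantizer can approach Rogers' rate $O(\log N/N)$.

## Appendix

### A. Proof of Proposition 1

**(a)** Put $X=\min(Z,1-Z)$. By (3), each step at most doubles $X$, and one of the two children has value at most $4X^2$. Call the step to that child *contracting*.

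Fix $0<\gamma<1/2$ and define $\zeta$ by $2\zeta=2^{-(A+1)/\gamma}$. Suppose a word of length $j$ takes $g$ contracting steps from nodes with $X\le\zeta$. It ends with $X\le t(2\zeta)^g$. If it ends with $X>t^{-A}$, then $g\le\gamma j$.

Classify such words by the last depth $i<j$ at which $X>\zeta$. By admissibility, there are $O(2^{i(1-1/\mu)})$ choices for the first $i+1$ letters. The remainder is determined by the positions of its contracting steps, which leaves at most $t^{h_2(\gamma)}$ choices. The latter bound also counts the words with no such $i$. The total is $O(t^{1-1/\mu+h_2(\gamma)})$, and $\gamma$ can be arbitrarily small.

**(b)** Now put $H=1-C$ and $X=\min(H,C)$. Choose $\gamma>0$ with $\frac12+3\gamma\le1-\frac1\mu$. Set $M=(2A+1)/\gamma$ and $\Delta=b^{1/2+\gamma}$.

We claim that a uniformly random invertible binary matrix has the following property with probability tending to $1$ as $b\to\infty$. For every BMSC $W$, all but $6\Delta$ indices $i$ satisfy
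$$X(W^i)\le b^{-M}X(W).\tag8$$

This suffices. By (1), every step has $X(W^i)\le bX(W)$, and $t^{-A}<Z<1-t^{-A}$ implies $X>t^{-2A}$. A word ending in this range therefore has at most $\gamma j$ steps satisfying (8). For large $b$, the number of such words is at most $2^jb^{\gamma j}(6\Delta)^j\le t^{1/2+3\gamma}$.

*Channels with $X(W)\le b^{-M-5}$.* By a union bound over words of weight below $8$, with probability $1-o(1)$ both $\mathcal C_i$ and $\mathcal C_{i+1}^\perp$ have distance at least $8$ whenever $\sqrt b<i<b-\sqrt b$. Take such an $i$.

If $X=H$, a hard decision on $W$ errs with probability at most $H$. Correcting three errors decodes $W^i$ with error probability at most $(bH)^4$. Hence $H(W^i)\le2b^2H^2$.

If $X=C$, then $W$ is degraded with respect to an erasure channel with non-erasure probability $\mathsf E|\tanh(L/2)|\le\sqrt{2C}$. On that channel, bit $i$ stays erased unless the unerased positions support a nonzero word of $\mathcal C_{i+1}^\perp$. Hence $C(W^i)\le(b\sqrt{2C})^4=4b^4C^2$. Both cases give (8).

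*All other channels.* Here it suffices to show $X(W^i)\le b^{-2M-5}$.

A BMSC is a mixture of binary symmetric channels with a disclosed crossover probability $p\le1/2$. It is described by the quantile function of $h_2(p)$, whose integral is $H(W)$. Raising this function degrades the channel.

Let $n=\lceil\sqrt b\rceil$. There are at most $4^n$ *grid channels*, whose quantile functions are monotone staircases on the $n\times n$ grid. Every $W$ lies, in the degradation order, between two grid channels whose entropies are within $2/n$ of $H(W)$.

Fix a grid channel with entropy $H$. Let $Y\in\mathbb F_2^b$ be its error vector, $\mathbf p$ the vector of crossover probabilities, and $U=YK^{-1}$. Then $H(W^i)=H(U_i\mid U_{<i},\mathbf p)$.

The quantity $\imath=-\log\Pr(Y\mid\mathbf p)$ is a sum of $b$ i.i.d. nonnegative terms, each satisfying $\mathsf E2^{\imath_1/2}\le\sqrt2$. Call $Y$ *typical* if $|\imath-bH|\le\Delta$. By Bernstein's inequality, $Y$ is atypical with probability $\tau\le2\exp(-c\,b^{2\gamma})$, with $c>0$ absolute. This event does not involve $K$.

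Over the choice of $K$, two distinct vectors give the same $U_{\le i}$ with probability at most $2^{-i}$. This has two consequences.

* Suppose $i-1\ge bH+2\Delta$. For each $\mathbf p$ there are at most $2^{bH+\Delta}$ typical vectors. So the probability that a typical vector other than $Y$ gives the same $U_{<i}$ has mean at most $2^{-\Delta}$ over $K$.

* Suppose $i\le bH-2\Delta$. Restrict the law of $Y$ given $\mathbf p$ to typical vectors, so that its atoms are at most $2^{-bH+\Delta}$. Consider the $\ell_1$ distance between the resulting measure of $U_{\le i}$ and the uniform measure of the same mass. By the collision bound and Cauchy–Schwarz, its mean over $K$ and $\mathbf p$ is at most $(2^{i-bH+\Delta})^{1/2}\le2^{-\Delta/2}$.

By Markov's inequality, these quantities, averaged over $\mathbf p$, are at most $2^{-\Delta/4}$ for all grid channels and all such $i$, except with probability $b4^n2^{-\Delta/4}=o(1)$.

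In the first case, $U_i$ can then be guessed with error at most $\tau+2^{-\Delta/4}$. In the second, $U_{\le i}$ is within that total variation distance of being uniform and independent of $\mathbf p$. Thus $H(W^i)$, respectively $C(W^i)$, decays faster than every power of $b$.

By degradation, the same holds for every $W$ whenever $|i-bH(W)|\ge2\Delta+2\sqrt b+1$. At most $6\Delta$ indices are excluded. ∎

### B. Proof of Lemma 2

Write the $j$-th factor as its mean plus a mean-zero function of $T_j$, and expand the product. The terms are indexed by the set $I$ of positions where the mean-zero part is chosen.

The term $I=\emptyset$ is the expectation under full independence. Terms with $0<|I|<h$ have mean zero. Group the others by the $h$-th smallest element $j$ of $I$. Each group equals
$$H_j(T_1,\dots,T_j)\,G_j(T_{j+1},\dots,T_t),$$
where $G_j\in[0,1]^S$ is the product of the later factors with $f$. It suffices to show that each entry of the row vector $H_j$ has second moment at most $(1-p)^h$.

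The square of such an entry is a sum of functions of at most $2h$ variables. We may therefore compute its mean under full independence.

Let $\varphi$ be the corresponding entry of $\alpha$ times the first $j$ factors, and let $\varphi=\sum_I\varphi^I$ be its orthogonal (Hoeffding) decomposition. The entry of $H_j$ is $\sum_{|I|=h,\,j\in I}\varphi^I$.

We have $\varphi=\mathsf E_R\varphi_R$, where $R$ contains each position independently with probability $p$, and $\varphi_R\in[0,1]$ uses $Q_i$ at positions in $R$ and $P_i$ elsewhere. Since $\varphi_R^I=0$ when $I$ meets $R$, Cauchy–Schwarz gives
$$\|\varphi^I\|_2^2\le(1-p)^{|I|}\,\mathsf E_R\|\varphi_R^I\|_2^2.$$
Summing over $|I|=h$ and using $\|\varphi_R\|_2\le1$ completes the proof. ∎

### C. Proof of Theorem 1

**Step 1: small marginals are preserved.** Suppose a digit has conditional probabilities $p\le\frac12$ and $1-p$, and its target is uniform. After forcing, the less likely value has average probability $\frac12\cdot2p+\frac12\cdot0=p$. The digit misses its target with average probability $\frac12(1-2p)$.

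Thus, if the targets of a block are independent and uniform, the average of the new $\pi_B$ is the old $\pi_B$. A revealing step also preserves $\Pi$ on average, even given the marks.

Condition on the history before step $(k,\ell)$. Adding an integer multiple of $\delta_\ell g_v$ flips digit $(\ell,v)$ exactly when the multiple is odd. So the masks alone make the target vectors $(T_{B,v})_v$ of the blocks $\kappa_{k,\ell}$-wise independent and uniform. If $\nu_{k,\ell}=1$, the noise makes them fully independent and uniform. By (4), they are always pairwise independent and uniform.

Consequently, *every step at depth at least $k$ preserves, in conditional expectation, the marginal of $\Pi$ on any two $k$-blocks*. Taking $k=0$ proves (b).

For (c), let $i\ne j$. Given the history through step $(0,\ell)$, the mean of $\xi_i\xi_j$ is its integral against the current $\Pi$. That measure does not depend on the signs in $z_\ell$, because $\delta_\ell$ and $-\delta_\ell$ change the target in the same way. Hence $\mathsf E[\xi_i\xi_jz_{\ell,i}z_{\ell,j}]=0$. Each diagonal term is at most $\sigma^2\delta_\ell^2$, which proves (c).

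**Step 2: conditional laws of digits.** Two points of a coset of $\eta\mathbb Z^{b^k}$ agree in all digits before $(\ell,v)$ exactly when the coefficients of their difference lie in $2\delta_\ell\mathbb Z$ for words before $v$ and in $\delta_\ell\mathbb Z$ for the other words.

For a $(k+1)$-block, the coefficients of $g_v$ in its $b$ sub-blocks form the vector $(\gamma_{v1},\dots,\gamma_{vb})K$. Since $K$ is unimodular, two points agree before digit $(\ell,vi)$ exactly when both of the following hold:

* in every sub-block they agree before digit $(\ell,v)$;
* their pattern $c\in\mathbb F_2^b$ of disagreements in digit $(\ell,v)$ lies in $\mathcal C_i$.

They also agree in digit $(\ell,vi)$ exactly when $c\in\mathcal C_{i+1}$.

At a point $\xi$ of positive mass, define the LLR of a digit as the log-ratio of the conditional probabilities of its value at $\xi$ and of the opposite value, given the earlier digits. By the description above, under a product measure the LLR of digit $(\ell,vi)$ is $\phi_i$ of the sub-block LLRs of digit $(\ell,v)$.

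For fixed $\ell$, define functions $L_{B,v}(\xi)$ recursively. On a single coordinate, put
$$L_{\{j\},\varnothing}=\ln\frac{f(\xi_j)}{f(\xi_j+\delta_\ell)},$$
where $f$ is the $2\delta_\ell$-periodization of the Gaussian density. Let $L_{B,vi}$ be $\phi_i$ of the values $L_{B',v}$ on the sub-blocks $B'$, with $+\infty$ substituted for marked sub-blocks.

A point mass has LLR $+\infty$, and forcing changes only the conditional laws of forced digits. If $v\in\mathcal F_{k,\ell}$, no proper prefix of $v$ is forced at level $\ell$. By induction, just before step $(k,\ell)$, the LLR of digit $(\ell,v)$ under $\pi_B$ is $L_{B,v}$.

Fix such $B,\ell,v$ and put $\Phi=\frac12|\tanh(L_{B,v}/2)|$. By Step 1, the final $\xi$ misses the target $T_{B,v}$ with probability
$$\mathsf E\int\Phi\,d\Pi,\tag9$$
where $\Pi$ is taken just before step $(k,\ell)$.

Regard all marks as drawn in advance, so that (9) also makes sense at earlier times. At initialization, $L_{B,v}$ has the law of the LLR of $\widehat W_\ell^v$. So at that time (9) is at most
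$$\tfrac12\sqrt{1-Z(\widehat W_\ell^v)^2}\le\sqrt\theta=N^{-2}.$$

**Step 3: the earlier steps barely change (9).** Each $\phi_i$ is 1-Lipschitz in each finite argument, since its partial derivatives are differences of probabilities. Whether it is infinite depends only on which arguments are infinite. When finite, its absolute value is at most $b$ plus the sum of the absolute values of its finite arguments.

The Gaussian density $f_0$ satisfies
$$f_0(u+\delta)+f_0(u-\delta)\ge2\exp(-\delta^2/2\sigma^2)f_0(u).$$
Summing over a coset of $2\delta_\ell\mathbb Z$ gives $|L_{\{j\},\varnothing}|\le\delta_\ell^2/2\sigma^2=O(N)$. Hence all finite values in the recursion are bounded by $N^{O(1)}$.

Round each of the at most $2N$ values in the recursion to a multiple of $N^{-4}$. This gives a function $\tilde\Phi$ with $|\Phi-\tilde\Phi|\le N^{-2}$. Given the marks, a left-to-right evaluation of $\tilde\Phi$ stores at most $bm$ rounded values. It therefore has $S=2^{O(m^2)}$ memory states.

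We follow $\mathsf E\int\tilde\Phi\,d\Pi$ from initialization to step $(k,\ell)$. By Step 1, it is unchanged by revealing steps, by forcing steps at depth $k$, and by forcing steps with noise rate $1$.

Consider any other step $(k',\ell')$, so that $k'<k$. Condition on the preceding history and on the marks at depths greater than $k'$. The marks at depth $k'$ have not yet been used and remain independent. Let $T_j$ be the target vector that the $j$-th $k'$-block of $B$ would have after the masks and before the noise.

Reading that block, drawn from its new measure, changes the memory state by a stochastic matrix.

* If the block is neither marked nor noised, the matrix is a function $P_j(T_j)$.
* If it is marked, $\tilde\Phi$ ignores its contents.
* If it is unmarked and noised, its targets are fresh uniform bits.

In the last two cases, the averaged matrix does not depend on $T_j$. Since $\Pi$ is a product over the blocks, the conditional mean of $\int\tilde\Phi\,d\Pi$ given $T$ has the form in Lemma 2, with $p\ge\max(\nu_{k',\ell'},\rho_{k'})$.

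With fully independent $T_j$, the step would preserve the mean, by Step 1. Apply Lemma 2 with $h=\lfloor\kappa_{k',\ell'}/2\rfloor$. By (4), the actual change is at most
$$N\,2^{O(m^2)}\exp\big(-(m^3-1)/4\big)\le N^{-3}.$$

There are $O(m^2)$ steps, so (9) is $O(N^{-2})$. For each $\ell$, the words in $\bigcup_k\mathcal F_{k,\ell}$ are prefix-free, so there are at most $rN$ targets in all. Hence all targets are met with probability $1-O(m/N)$.

**Step 4: meeting the targets gives a lattice point.** Let $v\in\mathcal F_{k,\ell}$. A mask or noise term added in a later step $(k',\ell')$, for a word $v'$, restricts on each $k$-block to an integer multiple of $\delta_{\ell'}g_u$. Here $u$ is the length-$k$ prefix of $v'$. If $u=v$, then $\ell'>\ell$. So digit $(\ell,v)$ is unaffected, and every target is a digit of the final $\tilde y$.

Suppose all targets are met. We show by induction on $k$ that, on each $k$-block, the coefficient of $g_v$ in $\tilde y-\xi$ lies in $\delta_{a(v)+1}\mathbb Z$. It lies in $\delta_{a(\bar v)+1}\mathbb Z$ by the induction hypothesis and unimodularity, or, for $k=0$, because $\tilde y-\xi\in\eta\mathbb Z^N$. Agreement of the digits with $a(\bar v)<\ell\le a(v)$ supplies the remaining factors of $2$.

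Thus $\tilde y-\xi\in\Lambda_0$. The output $x$ differs from this vector by a sum of masks, so $x\in\Lambda$. ∎

### D. Proof of Theorem 2

**The design.** Put $w=N^\beta$ and $\rho_k=0$ for $k<m$, so that $\widehat W_\ell^v=W_\ell^v$. Let $a(v)$ be the largest $\ell$ such that $Z(W_\ell^u)\ge1-\theta$ for some prefix $u$ of $v$, possibly $v$ itself. If there is none, let $a(v)=0$.

Item 2 of Definition 2 holds by degradation. If $|v|=m$ and $\ell>a(v)$, then $Z(W_\ell^v)<1-\theta<1-2^{-w}$. Hence $\Lambda_0\subseteq\Lambda_Q$.

Every $v\in\mathcal F_{k,\ell}$ satisfies $1-Z(W_\ell^v)\ge2^{-\omega}$, where
$$\omega=\omega_{k,\ell}=\begin{cases}8m,&k\ge1,\\1+15\sigma^2/\delta_\ell^2,&k=0.\end{cases}$$
For $k\ge1$, the parent has $1-Z>\theta$, so (3) gives $1-Z(W_\ell^v)\ge\theta^2$. For $k=0$, the function $\cos(\pi u/\delta_\ell)$ of the output has means $\pm\exp(-\pi^2\sigma^2/2\delta_\ell^2)$ under the two inputs. The total variation distance between the two output laws is at least this exponential and at most $\sqrt{2(1-Z)}$, which gives the bound.

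Set $\nu_{k,\ell}=\min(1,2m^3\omega/w)$. If this equals $1$, use no masks. Otherwise, use Reed–Muller masks of the largest order $d$ with $2^d\omega<w$. Then $2^d\nu_{k,\ell}\ge m^3$, so (4) holds.

If $\tau$ has at most $d$ minus signs, (3) gives
$$1-Z(W_\ell^{v\tau})\ge2^{-2^d\omega}>2^{-w}.$$
So every mask $\delta_\ell g_{v\tau}$ lies in $\Lambda_Q$. The lattice of the design is therefore contained in $\Lambda_Q$.

**The radius.** Let $q=O(\sqrt m)$ be the smallest $\delta_\ell$ that is at least $4\sigma\sqrt{\ln4N}$. At this level, rounding errs with probability at most $\exp(-q^2/8\sigma^2)$. Hence $Z(W_\ell)\le2\exp(-q^2/16\sigma^2)\le1/(2N)$, and all descendants have $Z\le1/2$. It follows that $q\mathbb Z^N\subseteq\Lambda_Q$ and that every forcing step has $\delta_\ell<q$.

Let $z'=\sum_{\ell\ge1}z_\ell$ be the noise added at depth $0$. Let $J$ be the union of the blocks noised at positive depths. Using the independent signs and the values of $\nu_{k,\ell}$,
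$$\mathsf E\|z'\|^2\le N\sum_{\delta_\ell<q}\frac{2m^3(\delta_\ell^2+15\sigma^2)}w=O\Big(\frac{Nm^4}w\Big),\qquad\mathsf E|J|=O\Big(\frac{Nm^6}w\Big).$$
By Theorem 1(c) and the triangle inequality, $\langle\xi,z'\rangle$ has $L^2$ norm $O(q\sqrt N)$.

Now apply Theorem 1(a), (b) and Markov's inequality, with large enough constants. With probability at least $1/2$, we have $x\in\Lambda_Q$, $|J|=O(Nm^6/w)$, and
$$\|\xi-z'-z_0\|^2\le N\sigma^2+O(q\sqrt N+Nm^4/w).$$

Outside $J$, the error $y-x$ equals $\xi-z'-z_0$. On $J$, change $x$ by multiples of $q$ so that each error coordinate is at most $q/2$ in absolute value. The new point lies in $\Lambda_Q$, and its squared error is at most $N\sigma^2+O(Nm^7/w)$. As $y$ was arbitrary, (6) follows. Lemma 1 then gives (7).

**The overhead.** This is a moderate-deviation estimate in the manner of [18]. Fix $\ell$, take $0<\varepsilon<1/\mu$, and follow a uniformly random word. Call a node *undecided* if $\theta<Z<1-\theta$.

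The node at depth $k$ is undecided with probability $O(N^\varepsilon2^{-k/\mu})$. This is trivial for $k\le\varepsilon m$. Otherwise it follows from Proposition 1(a) with $A=4/\varepsilon$ and $1/\mu'=1/\mu-\varepsilon$.

If the path never reaches $Z\ge1-\theta$, its leaf is undecided or has $C\ge1-\theta$. By (1), this has probability at most $C(W_\ell)+O(N^{-1/\mu+\varepsilon})$.

The path first reaches $Z\ge1-\theta$ at depth $k$ with probability $O(N^\varepsilon2^{-k/\mu})$, since for $k\ge1$ the preceding node must be undecided. By (3), a plus step at most doubles $1-Z^2$, and a minus step replaces it by at most its square. If the remainder of the word has $d$ minus signs, the leaf satisfies
$$1-Z^2\le(2N\theta)^{2^d}\le2^{-2^d}.$$
It can therefore lie in $\mathcal I_\ell$ only if $d\le\beta m$. For $0<s\le1$, this has conditional probability at most $s^{-\beta m}\big(\frac{1+s}2\big)^{m-k}$.

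In the stated range of $s$, we have $2^{-1/\mu}\le\frac{1+s}2$. Summing over $k$ and $\ell$ gives $\epsilon_c\le O(m^2N^{-\vartheta+\varepsilon})$. The factor $m^2$ is absorbed by changing $\varepsilon$.

Finally, $\ln\frac{2s^\beta}{1+s}$ vanishes at $s=1$ and has derivative $\beta-\frac12<0$ there. So $\vartheta>0$. ∎

### E. Proof of Theorem 3

Fix an integer $D$ and a $(\mu,8D)$-polarizing kernel with $\mu\ge2$. We prove the bound $m^{O(1)}N^{-1/\mu+1/D}$. The theorem then follows from Proposition 1 by taking $D$ large, and $\mu$ slightly above the admissible value in (a) or slightly above $2$ in (b).

**The design.** Let $k_s=\lfloor sm/D\rfloor$ for $0\le s\le D$. At these depths put $\rho_k=t_k^{-1/\mu}$, and elsewhere put $\rho_k=0$. All noise rates are $0$.

Compute numbers $\tilde Z_\ell^v$ within $\theta/2$ of $Z(\widehat W_\ell^v)$. To do so, discretize the Gaussian at inverse-polynomial precision and compute the laws of the LLRs, rounded to multiples of $N^{-6}$. By the range and Lipschitz bounds in Step 3 of Appendix C, this takes polynomial time and determines $\mathsf E\operatorname{sech}(L/2)$ accurately enough.

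At the depths $k_s$, let $a(v)$ be the maximum of $a(\bar v)$ and all $\ell$ with $\tilde Z_\ell^v\ge1-\frac32\theta$. At other depths, let $a(v)=a(\bar v)$. Revealing preserves degradation, so item 2 of Definition 2 holds. Also, at the depths $k_s$, $Z(\widehat W_\ell^v)\ge1-\theta$ implies $a(v)\ge\ell$.

At depth $k=k_s$, choose masks of strength at least $m^3t_k^{1/\mu}$, so that (4) holds, and with
$$|\mathcal M_{k,\ell}|\le m^{O(1)}t_k^{1-1/\mu}.\tag{10}$$
Polynomial masks satisfy (10) because $\mu\ge2$.

For Arıkan's kernel, Reed–Muller masks of order $d=\lceil(m-k)/\mu+3\log m\rceil$ have the required strength. Their number is
$$\sum_{i\le d}\binom{m-k}i\le(\mu-1)^d\Big(\frac\mu{\mu-1}\Big)^{m-k}\le m^{O(1)}t_k^{h_2(1/\mu)}.$$
For $\mu\ge4.41$ we have $h_2(1/\mu)<0.773<1-1/\mu$, so (10) holds again. With these masks, all generators of $\Lambda$ have the form $\delta_\ell g_v$ with $|v|=m$. So $\Lambda$ is itself a polar lattice.

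**The radius.** Here $z=0$. By Theorem 1 and Chebyshev's inequality, with probability at least $1/2$,
$$x\in\Lambda,\qquad\|y-x\|\le\|\xi\|+\|z_0\|\le\sigma\sqrt N+O(1).$$

**The volume.** Fix $\ell$ and follow a uniformly random word. Let $s^*$ be the first $s$ at which the channel $\widehat W_\ell^v$ at depth $k_s$ has $Z\notin(\theta,1-\theta)$, with $s^*=\infty$ if there is none.

Between depths $k_s$ and $k_{s+1}$, the channels are ordinary polar descendants of the BMSC $\operatorname{Rev}_{\rho_{k_s}}\widehat W_\ell^v$. Since $k_{s+1}-k_s\ge m/(2D)$, the threshold in Definition 1 is at most $\theta$. Applying that definition at most $D$ times gives
$$\Pr(s^*>s)=O(b^{-k_s/\mu}).\tag{11}$$

Polar steps preserve mean capacity, and $\operatorname{Rev}_\rho$ raises capacity by at most $\rho$. So the mean capacity at stage $\min(s^*,D)$ is at most
$$C(W_\ell)+\sum_{s<D}\rho_{k_s}\Pr(s^*>s)=C(W_\ell)+O(N^{-1/\mu}).$$
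A leaf with $a(v)<\ell$ either has $s^*=\infty$ or stops at a channel of capacity at least $1-\theta$. The fraction of such leaves is therefore at most $C(W_\ell)+O(N^{-1/\mu})$. Hence $\Lambda_0$ has overhead at most $O(mN^{-1/\mu})$.

It remains to count the masks. If a path stops with $Z\le\theta$, then by (1) all its descendants have $Z^2\le N\theta$, and none is forced at level $\ell$. If it stops with $Z\ge1-\theta$, then $a(v)\ge\ell$ already. So every word of $\mathcal F_{k_s,\ell}$ has $s^*\ge s$, and (11) gives
$$|\mathcal F_{k_s,\ell}|=O\big(N^{1/D}b^{k_s(1-1/\mu)}\big).$$

By (10), there are at most $m^{O(1)}N^{1-1/\mu+1/D}$ masks in all. Each lies in $\eta\mathbb Z^N$, so adding it divides the volume by at most $2^r$. Lemma 1 now gives
$$\tfrac2N\log V(\Lambda)\ge\log(2\pi e\sigma^2)-m^{O(1)}N^{-1/\mu+1/D}.$$
Together with $r_{\rm cov}(\Lambda)^2\le N\sigma^2(1+O(N^{-1/2}))$, this is the required bound. ∎
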